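\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cN}{\mathcal N}
\begin{document}

\begin{center}
{\Large\bf Identifiability of Drift and Dead Time from One\\ \medskip
Interspike Interval Law in Leaky Neuronal Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A diffusion neuron with constant noise, an elastic threshold, a fixed reset value and an independent random dead time is considered. Its drift is an unknown linear leak plus an unknown nonlinear term which, with its derivative, decays exponentially at hyperpolarized potentials. The dead time obeys an analyticity condition met by bounded, gamma and phase-type laws. Within this class, and up to an affine change of voltage, a single interspike interval law is shown to determine the drift, the elasticity, the reset and the law of the dead time if and only if the reset avoids a certain countable set. Slower decay suffices as long as a logarithmic integral diverges, while uniqueness fails for almost every reset when it converges. The results are applied to the Ornstein--Uhlenbeck, exponential and conductance-based models.
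\end{abstract}

\section{Introduction}

The interval between two spikes consists of a time during which the neuron recovers and a time during which it integrates its input. An extracellular recording shows only their sum. Buonocore, Esposito, Giorno and Valerio \cite{BEGV} proposed to generate the recovery time within the diffusion model itself, by making the firing threshold elastic. They computed the moments of the resulting refractoriness period and left data analysis to later work. Refractoriness was also added to diffusion models as a separate ingredient in \cite{REGV}. Before either description is fitted to data, one has to know whether spike times can tell recovery from integration at all. The drift of a real membrane is not known in advance, and a slow passage through some range of potentials lengthens the intervals just as refractoriness does.

Even without refractoriness this is an old inverse problem, which goes back to Capocelli and Ricciardi \cite{CR}. Yamazato \cite{Y} characterized the hitting time laws of generalized diffusions, but inference from interspike intervals has remained mostly parametric \cite{LD}. The closest uniqueness theorem known to us is due to Bal and Chou \cite{BC}. On a bounded interval with known noise, they recover the drift from one first passage law, provided that it is already known on half of the interval and that the starting point avoids a countable set. They use the poles of the Laplace transform, and ask whether the residues carry further information. Results on a bounded interval with unknown initial data are given in \cite{F,FK}. In the opposite direction, Mazzolo \cite{M} found time-inhomogeneous diffusions with the first passage law of a drifted Brownian motion, and asked whether the Ornstein--Uhlenbeck (OU) law can be imitated as well.

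We show that, for leaky neurons on a half-line, the drift need not be known anywhere. Let the noise be constant, and let the drift be linear with negative slope up to a remainder. At distance $y$ below the threshold, let this remainder and its derivative be $O(\exp\{-c\,\omega(cy)\})$, where $\omega$ is nondecreasing, at most linear, and grows faster than $\log y$. The decisive condition is
\begin{equation}\label{L}
\int_1^\infty \frac{\omega(y)}{y^2}\,dy=\infty .
\end{equation}
It holds for $\omega(y)=y$, which is the decay produced by Boltzmann gating. We also allow an independent dead time whose Laplace transform continues analytically, with a set of real zeros and singularities of density zero.

Under \eqref{L}, and for a fixed reset outside a countable set, one interspike interval law determines the whole neuron within this class, up to the voltage scale (Theorem \ref{fixed}). In particular it determines separately the laws of the firing time, of the refractoriness period and of the dead time. The restrictions are sharp. Uniqueness fails at every reset in the countable set, and it fails for almost every reset when the integral \eqref{L} converges (Theorem \ref{fail}). It also fails if ``density zero'' is weakened to ``finite density'' (Remark \ref{density}). If the reset is random, with an unknown compactly supported law that excites every mode, and the dead time has all exponential moments, then \eqref{L} still yields the drift and the elasticity (Theorem \ref{random}).

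The poles alone cannot give this, since rapidly decaying isospectral deformations of the harmonic oscillator exist \cite{MT,CK}. We use the zeros too. Both sets are so dense that interpolation makes a certain entire function very small along the real axis, and \eqref{L} then forces it to vanish. Trading eigenvalues for information on the potential is the theme of \cite{GS00}. The idea that a compactly supported initial state misses few modes appears in \cite{F}, and the obstruction caused by coinciding spectra in \cite{GS99}. Our counterexamples combine Marchenko's transformation \cite{Mar} with Ingham's construction \cite{I}.

Uniqueness is proved in Section 2 and its limits in Section 3. In Section 4 three neuronal models are examined and a consistent estimator is obtained.

\section{Identification of Refractoriness}

Let $X(t)$ be a diffusion on $(-\infty,S]$ with drift $A_1(x)$ and constant infinitesimal variance $\sigma^2$. As in \cite{BEGV}, the threshold $S$ is elastic, with absorbing coefficient $\alpha>0$ and reflecting coefficient $\beta\ge0$. The scale density is taken equal to $1$ at $S$. Spike times are blind to affine changes of voltage, and we remove this freedom by setting $y=\sqrt2\,(S-x)/\sigma$. The generator and the boundary condition become
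\[
u''-2wu',\qquad u(0)=\gamma u'(0),\qquad\text{where}\quad
w(y)=\frac{A_1(x)}{\sqrt2\,\sigma},\quad \gamma=\frac{\sqrt2\,\beta}{\alpha\sigma}.
\]
The process starts from a reset value of law $\mu$, first reaches the threshold at time $T$, and is absorbed at the first exit time $\widehat T=T+T_r$. The refractoriness period $T_r$ vanishes if $\gamma=0$. After an independent dead time $\tau\ge0$ the process is reset, so that the interspike interval is $T+T_r+\tau$. A \emph{neuron} consists of $w$, $\gamma$, $\mu$ and the law of $\tau$. Its reset is \emph{fixed} if $\mu=\delta_d$.

A \emph{weight} is a continuous nondecreasing function $\omega\ge0$ on $[0,\infty)$ with $\omega(y)\le y$ and $\omega(y)/\log y\to\infty$. A function is \emph{$\omega$-small} if it is $O(\exp\{-c\,\omega(cy)\})$ as $y\to\infty$, for some $c>0$. This property survives sums, dilations of $y$, multiplication by powers of $y$, and the operations $\sup_{z\ge y}$ and $\int_y^\infty$. We denote by $\cN_\omega$ the class of neurons such that:
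\begin{description}
\item[\it (i)] $w(y)=ay+b+n(y)$, where $a>0$, $n\in C^1[0,\infty)$, and $n,n'$ are $\omega$-small.
\item[\it (ii)] $\mu$ has compact support in $(0,\infty)$.
\item[\it (iii)] $r(\lambda)=E(e^{\lambda\tau})$ continues meromorphically from $\Re\lambda<0$ to $\Im\lambda>0$, and has $o(\Lambda)$ exceptional points in $(0,\Lambda]$ as $\Lambda\to\infty$. A point $\lambda>0$ is \emph{exceptional} unless $r(\lambda+i\eta)$ has a finite nonzero limit as $\eta\downarrow0$.
\end{description}
If $\tau$ has all exponential moments, then $r$ is entire and positive on the real axis, so there are no exceptional points. Gamma, inverse Gaussian and phase-type laws have at most finitely many. Condition {\it(iii)} is preserved under convolution.

Put $W(y)=\int_0^yw$. The substitution $u=e^Wf$ turns $u''-2wu'=-\lambda u$ into
\begin{equation}\label{ode}
-f''+qf=\lambda f,\qquad q=w^2-w'=q_0+p,\qquad q_0=(ay+b)^2-a,
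\end{equation}
where $p$ is $\omega$-small. The boundary condition becomes
\[
Bf:=f(0)-\gamma\,\bigl(f'(0)+w(0)f(0)\bigr)=0 .
\]
Let $H$ be the corresponding operator in $L^2(0,\infty)$. Its quadratic form is $\int|f'+wf|^2$, plus $|f(0)|^2/\gamma$ if $\gamma>0$. Hence it has simple eigenvalues $0<\lambda_1<\lambda_2<\cdots$, with real orthonormal eigenfunctions $e_j$. We set $\varepsilon=1$ if $\gamma=0$ and $\varepsilon=0$ otherwise.

In the sequel $\|\cdot\|$ is the norm of $L^2(0,\infty)$ and $[f,g]=fg'-f'g$. The positive constants $c,C$ may change from line to line. The letter $K$ denotes a large parameter, and
\[
\delta=1/(480a),\qquad Y=\delta K,\qquad N_y(f)=K|f(y)|+|f'(y)|.
\]
We begin with three remarks on equation \eqref{ode}.

\begin{remark}\label{energy}
Let $f$ solve \eqref{ode} with $K^2/2\le\Re\lambda\le5K^2$. Then:

{\rm(a)} $N_y(f)\le Ce^{\delta|\Im\lambda|}N_z(f)$ for $y,z\in[0,Y]$;

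{\rm(b)} $\int_0^Y|f|^2\ge cN_0(f)^2/K$ if $|\Im\lambda|\le1$;

{\rm(c)} $\|f\|^2\le CN_0(f)^2/K$ if $\lambda$ is real and $f\in L^2$.
\end{remark}

\begin{proof}
On $[0,Y]$ we have $|q_0|\le K^2/4$, so $\mathcal E=|f'|^2+(\Re\lambda-q_0)|f|^2$ is comparable with $N_y(f)^2$. Moreover
\begin{equation}\label{dE}
\mathcal E'=-q_0'|f|^2+2\Re\bigl\{(p-i\Im\lambda)f\bar f'\bigr\}.
\end{equation}
Thus $|\mathcal E'|\le\{4|q_0'|/K^2+2(|p|+|\Im\lambda|)/K\}\,\mathcal E$ on $[0,Y]$, which gives (a).

If $|\Im\lambda|\le1$, then $|f''|\le CK^2|f|$ on $[0,Y]$. Hence $N_y(f)^2\le CK^3\int_I|f|^2$ whenever $y$ lies in a subinterval $I$ of length $1/K$. Summing over such intervals and using (a) gives (b).

In (c) we may take $f$ real, and the integral over $[0,Y]$ is bounded by (a). On $[Y,\infty)$ we have $q\ge0$, $q_0'\ge cK$ and $|p|\le K^{-2}$. Integration by parts and \eqref{dE} give, respectively,
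\[
\int_Y^\infty f'^2\le|ff'(Y)|+5K^2\int_Y^\infty f^2,\qquad
\int_Y^\infty q_0'f^2=\mathcal E(Y)+2\int_Y^\infty pff'.
\]
Therefore $cK\int_Y^\infty f^2\le CN_Y(f)^2+6\int_Y^\infty f^2$, and (c) follows.
\end{proof}

\begin{remark}\label{eig}
There is an integer $j_0$ such that, as $j\to\infty$,
\begin{equation}\label{asym}
\Theta(\lambda_j)=j+j_0+\frac\varepsilon2+o(1),\qquad
\Theta(\lambda):=\frac{\lambda}{4a}-\frac{b\sqrt\lambda}{\pi a}.
\end{equation}
In particular $\lambda_{j+1}-\lambda_j\to4a$ and $\sqrt{\lambda_j}=2\sqrt{aj}+2b/\pi+o(1)$.
\end{remark}

\begin{proof}
For $p=0$ the $L^2$ solution is the parabolic cylinder function $\psi_0(y,\lambda)=D_\nu(\sqrt{2a}\,(y+b/a))$, with $\nu=\lambda/(2a)$. Put $C_\nu=2^{\nu/2}\pi^{-1/2}\Gamma(\frac{1+\nu}2)$. By \cite[\S12.2]{DLMF} and the reflection formula,
\[
D_\nu(0)=C_\nu\cos\frac{\pi\nu}2,\qquad
D_\nu'(0)=C_\nu\sqrt2\,\frac{\Gamma(1+\frac\nu2)}{\Gamma(\frac{1+\nu}2)}\,\sin\frac{\pi\nu}2 .
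\]
Let $\Re\lambda\to\infty$ with $\Im\lambda$ bounded. Solving the equation on the fixed interval between $-b/a$ and $0$, we get
\[
\psi_0(0,\lambda)=C_\nu\{\cos\pi\Theta+o(1)\},\qquad
\psi_0'(0,\lambda)=C_\nu\sqrt\lambda\,\{\sin\pi\Theta+o(1)\}.
\]
Rouch\'e's theorem now gives \eqref{asym} for the zeros of $B\psi_0$.

Next consider $q_0+tp$ for $0\le t\le1$, with $B$ unchanged. Then $d\lambda_j/dt=\int pe_j^2$. For $\lambda_j$ near $K^2$, Remark \ref{energy}(a),(b) gives $e_j^2\le C/K$ on $[0,Y]$, uniformly in $t$. Hence $|d\lambda_j/dt|\le C/K+\sup_{y\ge Y}|p|\to0$.
\end{proof}

\begin{remark}\label{weyl}
The $L^2$ solution $\psi(y,\lambda)$ of \eqref{ode} can be normalized by $\psi/\psi_0\to1$ as $y\to\infty$. Then $\psi$ and $\psi'$ are real entire functions of $\lambda$ of finite order. Put $m=\psi'/\psi$. If two neurons of $\cN_\omega$ have the same $a$ and $b$, then:

{\rm(a)} $\psi_1(0,\lambda)/\psi_2(0,\lambda)\to1$ as $\lambda\to-\infty$;

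{\rm(b)} uniformly for $|\lambda|\le6K^2$ and $\Im\lambda\ge K^{-2}$, the quantities $m_i(Y,\lambda)$ are $O(K^C)$, while $m_1(Y,\lambda)-m_2(Y,\lambda)$ and $\psi_1(Y,\lambda)/\psi_2(Y,\lambda)-1$ are $\omega$-small in $K$.
\end{remark}

\begin{proof}
Suppose that $\Re(q-\lambda)\ge\kappa^2>0$ on $[y,\infty)$. An $L^2$ solution has no zeros there and satisfies $|\psi|''\ge\kappa^2|\psi|$, so
\begin{equation}\label{decay}
|\psi(z)|\le|\psi(y)|\,e^{-\kappa(z-y)}\qquad(z\ge y).
\end{equation}
For $L^2$ solutions belonging to two potentials, Green's identity gives
\begin{equation}\label{green}
m_2(y)-m_1(y)=\frac1{\psi_1(y)\psi_2(y)}\int_y^\infty(q_1-q_2)\psi_1\psi_2 .
\end{equation}
Let $\Lambda\ge1$, $|\lambda|\le\Lambda$ and $y\ge C\sqrt\Lambda$. Then \eqref{decay} holds with $\kappa=1$ for both $q$ and $q_0$. Hence $m-m_0$ is holomorphic in $\lambda$, and $|m-m_0|(y)\le\sup_{z\ge y}|p(z)|$. Define $\psi=\psi_0\exp\{-\int_y^\infty(m-m_0)\}$ there, and extend it by \eqref{ode}. The Cauchy data of $\psi_0$ at $-b/a$ have finite order. By Gronwall's inequality, passing from there to $C\sqrt\Lambda$ and back costs at most a factor $\exp(C\Lambda^{3/2})$. So $\psi$ and $\psi'$ have finite order.

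With this normalization, $\psi_1(y)/\psi_2(y)=\exp\int_y^\infty(m_2-m_1)$. Statement (a) follows from \eqref{green} and from \eqref{decay} with $\kappa=\sqrt{|\lambda|}/2$.

For (b), let $H_y$ be the Dirichlet operator on $(y,\infty)$. Let $\eta$ be a translate of a fixed smooth function, equal to $1$ at $y$ and to $0$ beyond $y+1$. Then
\[
\psi/\psi(y)=\eta-(H_y-\lambda)^{-1}\{-\eta''+(q-\lambda)\eta\}.
\]
For $y\ge Y$ and $\lambda$ as in (b), this gives $\|\psi\|_{L^2(y,\infty)}\le Cy^C|\psi(y)|$. By the equation, a bound of the same form holds for $|\psi'(y)|$. Now apply \eqref{green}, recalling that $q_1-q_2$ is $\omega$-small.
\end{proof}

Let $\phi$ be the solution of \eqref{ode} with $\phi(0)=\gamma$ and $\phi'(0)=1-\gamma w(0)$, so that $B\phi=0$. Let $\chi$ be the solution such that $[f,\chi]=\int fe^Wd\mu$ for every solution $f$. Explicitly, if $\theta_1,\theta_2$ have Cauchy data $(1,0)$ and $(0,1)$ at $0$, then $\chi(0)=-\int\theta_2e^Wd\mu$ and $\chi'(0)=\int\theta_1e^Wd\mu$. We introduce the real entire functions
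\[
\Delta=[\psi,\phi]=B\psi,\qquad U=[\psi,\chi]=\int\psi e^Wd\mu,\qquad
s=[\phi,\chi]=\int\phi e^Wd\mu .
\]
For $\lambda<0$, the function $u(y)=E_y(e^{\lambda\widehat T})$ is a bounded solution of $u''-2wu'=-\lambda u$ with $u(0)-\gamma u'(0)=1$. Hence $u=e^W\psi/\Delta$, and
\begin{equation}\label{F}
F(\lambda):=E(e^{\lambda\widehat T})=\frac{U(\lambda)}{\Delta(\lambda)},\qquad
\frac1{E(e^{\lambda T_r})}=\frac{\Delta(\lambda)}{\psi(0,\lambda)}=1-\gamma\{w(0)+m(0,\lambda)\}.
\end{equation}
The zeros of $\Delta$ are the $\lambda_j$. At $\lambda_j$ we have $\psi=c_j\phi$ with $c_j\ne0$, and Green's identity gives
\begin{equation}\label{res}
U(\lambda_j)=c_js(\lambda_j),\qquad \dot\Delta(\lambda_j)=-c_j\|\phi(\cdot,\lambda_j)\|^2,
\end{equation}
the dot denoting $d/d\lambda$. We shall also use the standard estimates $\theta_i(y,k^2)=O(e^{y|\Im k|})$ and $m(y,-\kappa^2)=-\kappa+o(1)$ as $\kappa\to\infty$, both locally uniform in $y$.

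A neuron is called \emph{resonant} if $s(\lambda_j)=0$ for some $j$, that is, if some eigenvalue fails to be a pole of $F$. For a fixed reset this means that $e_j(d)=0$ for some $j$. Given $w$ and $\gamma$, this happens for countably many $d$ only.

The next theorem is the main step.

\begin{theorem}\label{key}
Assume \eqref{L}. If two neurons of $\cN_\omega$ have the same interspike interval law, then they have the same $a$, $b$ and $\varepsilon$, and the same function
\[
Q=\frac{s}{U\Delta}.
\]
\end{theorem}

\begin{proof}
{\it Step 1: common zeros and poles.} We have $F_1r_1=F_2r_2$ in the upper half-plane. So $F_1$ and $F_2$ have the same zeros and poles at all positive points that are exceptional for neither dead time.

We have $s(k^2)=O(e^{C|\Im k|})$, and $s(0)>0$ because $\phi(y,0)>0$ for $y>0$. By Jensen's formula, $s$ has $O(\sqrt\Lambda)$ zeros in $|\lambda|\le\Lambda$.

Call a gap $[\lambda_j,\lambda_{j+1}]$ of the first neuron \emph{good} if it contains no zero of $s_1$ and no exceptional point. All but $o(\Lambda)$ of the gaps in $(0,\Lambda]$ are good. By \eqref{res} the $c_j$ alternate in sign. Hence in a good gap $\lambda_j$ is a pole of $F_1$, and $F_1$ has an interior zero. It follows that \emph{every good gap contains a common zero of $\Delta_1,\Delta_2$ and a common zero of $U_1,U_2$.}

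Counting eigenvalues, and exchanging the two neurons, we get $a_1=a_2=:a$. By \eqref{asym},
\[
\frac{(b_2-b_1)\sqrt{\lambda_j}}{\pi a}=\frac{\varepsilon_1-\varepsilon_2}2+o(1)\pmod 1
\]
along a set of indices of density one. If $b_1\ne b_2$, the left side is equidistributed modulo $1$, because $\sqrt{\lambda_j}=2\sqrt{aj}+{\rm const}+o(1)$. Thus $b_1=b_2$, and then $\varepsilon_1=\varepsilon_2$.

\medskip
{\it Step 2: bounded type.} Put $R=\Delta_1/\Delta_2$ and
\[
D=\frac{s_1U_2\Delta_2-s_2U_1\Delta_1}{\Delta_1^2}=s_1F_2R^{-2}-s_2F_1 .
\]
We have to show that $D=0$. We first check that $D(k^2)$ is of bounded type in $\Im k>0$, that is, a quotient of bounded holomorphic functions.

The functions $s$ and $\int\theta_ie^Wd\mu$ are of bounded type, being $O(e^{C\Im k})$. So is $m(0,k^2)+w(0)$, which omits $[0,\infty)$. Since $\psi/\psi(0)=\theta_1+m(0)\theta_2$, it follows from \eqref{F} that $F_1$ and $F_2$ are of bounded type.

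It remains to treat $R$. By \eqref{F} and Remark \ref{weyl}(a), as $\lambda\to-\infty$,
\begin{equation}\label{Rlim}
R(\lambda)\to\gamma_1/\gamma_2\quad\text{if }\varepsilon=0,\qquad R(\lambda)\to1\quad\text{if }\varepsilon=1 .
\end{equation}
The difference $\xi$ of the two eigenvalue counting functions is bounded, by \eqref{asym}, and vanishes near $0$. Set
\[
\Pi(\lambda)=\prod_j\frac{1-\lambda/\lambda_j^{(1)}}{1-\lambda/\lambda_j^{(2)}}
=\exp\int_0^\infty\xi(t)\Bigl(\frac1{t-\lambda}-\frac1t\Bigr)dt .
\]
By Hadamard's theorem, $R=\pm e^P\Pi$ with $P$ a real polynomial. On the negative axis $\log\Pi=O(\log|\lambda|)$, so \eqref{Rlim} makes $P$ constant:
\begin{equation}\label{RPi}
R={\rm const}\cdot\Pi .
\end{equation}
Off $[0,\infty)$ the argument of $\Pi$ is bounded by $\pi\sup|\xi|$. A root of $\Pi$ therefore has positive real part, and $R$ is of bounded type.

\medskip
{\it Step 3: interpolation.} Let $f(\lambda)$ be either of the entire functions $[\phi_1,\phi_2](Y,\lambda)$ and $[\chi_1,\chi_2](Y,\lambda)$. In the rectangle $K^2/2\le\Re\lambda\le5K^2$, $|\Im\lambda|\le120aK$, the Cauchy data of $\phi_i$ and $\chi_i$ at $0$ are bounded. By Remark \ref{energy}(a),
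\begin{equation}\label{growth}
|f(\lambda)|\le CK^2e^{2\delta|\Im\lambda|}
\end{equation}
in that rectangle. At a common zero of $\Delta_1,\Delta_2$ both $\phi_i$ lie in $L^2$, so that
\[
[\phi_1,\phi_2](Y)=\int_Y^\infty(q_1-q_2)\phi_1\phi_2 .
\]
The same holds for the $\chi_i$ at a common zero of $U_1,U_2$. By Remark \ref{energy}(c), these values are $\omega$-small in $K$. Thus every good gap in $[K^2,4K^2]$ contains a point where $|f|\le e^{-6M}$. Here $M=\lfloor c\,\omega(cK)\rfloor$, with $c\in(0,1)$ small and fixed. Note that $M\le K$ and $M/\log K\to\infty$.

Divide $[K^2,4K^2]$ into intervals $J$ of length $20aM$, discarding the remainder. Each contains at least $4M$ whole gaps. Call $J$ \emph{good} if at least $2M$ of these are good. The intervals that are not good have total length $o(K^2)$.

In a good $J$, use every second good gap to choose points $x_1<\dots<x_M$ with $x_{l+1}-x_l\ge2a$ and $|f(x_l)|\le e^{-6M}$. Let $\lambda$ be within distance $1$ of $J$, so that $|\lambda-x_l|\le21aM$. At $\lambda$, the Lagrange polynomial of $f$ with these nodes is at most
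\[
e^{-6M}\sum_{l=1}^M\frac{(21aM)^{M-1}}{(2a)^{M-1}(l-1)!\,(M-l)!}
=e^{-6M}\frac{(21M)^{M-1}}{(M-1)!}\le e^{-6M}(21e)^M\le e^{-M}
\]
in modulus. We bound the remainder by Hermite's contour formula, on the circle of radius $120aM$ about the midpoint of $J$. By \eqref{growth} and the choice of $\delta$, it is at most
\[
CK^2e^{M/2}(21/110)^M\le e^{-M}.
\]
Hence both functions $f$ are $\omega$-small in $K$, uniformly within distance $1$ of the good intervals.

\medskip
{\it Step 4: $D$ is small.} Let $\lambda$ be within distance $1$ of a good interval, with $\Im\lambda\ge K^{-2}$. Identify solutions with their Cauchy data at $Y$, so that $[\cdot,\cdot]$ is a determinant on $\mathbb C^2$. For every vector $v$,
\begin{multline*}
[\phi_1,\chi_1][v,\phi_2][v,\chi_2]-[\phi_2,\chi_2][v,\phi_1][v,\chi_1]\\
=[\phi_1,\phi_2][v,\chi_1][v,\chi_2]-[\chi_1,\chi_2][v,\phi_1][v,\phi_2].
\end{multline*}
By homogeneity and $SL_2$ invariance, it is enough to check this for $v=(1,0)$ and vectors of the form $(t,1)$, where it is immediate.

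Take $v=(1,m_1(Y))$. All five vectors are $O(K^C)$, so the right side is $\omega$-small by Step 3. The vector $v$ represents $\psi_1/\psi_1(Y)$. By Remark \ref{weyl}(b), it also represents $\psi_2/\psi_1(Y)$ up to an $\omega$-small error. Therefore $D\Delta_1^2/\psi_1(Y)^2$ is $\omega$-small.

Since $\Im m_1(Y)>0$, Green's identity and Remark \ref{energy}(b) give
\[
\Bigl|\frac{\Delta_1}{\psi_1(Y)}\Bigr|\,|\phi_1(Y)|
\ge\bigl|\Im\{(\phi_1'-m_1\phi_1)\bar\phi_1\}(Y)\bigr|
\ge\Im\lambda\int_0^Y|\phi_1|^2\ge cK^{-3}.
\]
As $\phi_1(Y)$ is bounded, $D(\lambda)$ itself is $\omega$-small in $K$.

\medskip
{\it Step 5: conclusion.} The map $k(\zeta)=\zeta-1/(\zeta+i)$ sends the closed upper half-plane into the open one. Hence $\widetilde D(\zeta)=D(k(\zeta)^2)$ is of bounded type and continuous up to the real axis. Unless such a function vanishes identically, it satisfies (see \cite{Koo})
\[
\int_{-\infty}^\infty\frac{\log^-|\widetilde D(\zeta)|}{1+\zeta^2}\,d\zeta<\infty .
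\]
For large positive $\zeta$ we have $k(\zeta)^2=\zeta^2-2+2i/\zeta+O(\zeta^{-2})$. So Step 4 applies on a subset of $[K,2K]$ of measure $(1-o(1))K$, and $[K,2K]$ contributes at least $c\,\omega(cK)/K$ to the integral. By \eqref{L}, the sum of these contributions over $K=2^l$ diverges. Thus $D=0$.
\end{proof}

\begin{theorem}\label{fixed}
Assume \eqref{L}. Let two neurons of $\cN_\omega$, with fixed resets $d_1$ and $d_2$, have the same interspike interval law, and let the first be non-resonant. Then $w_1=w_2$, $\gamma_1=\gamma_2$, $d_1=d_2$, and the dead times have the same law. In particular the laws of $T$ and of $T_r$ are the same for both.
\end{theorem}

\begin{proof}
By Theorem \ref{key},
\begin{equation}\label{ratio}
s_1/s_2=R^2F_1/F_2 .
\end{equation}
As $\lambda=-\kappa^2\to-\infty$, we have $s_i\asymp\kappa^{-\varepsilon}e^{\kappa d_i}$ and $F_i\asymp\kappa^{\varepsilon-1}e^{-\kappa d_i}$. Together with \eqref{Rlim} and \eqref{ratio}, this gives $d_1=d_2=:d$. It also shows that $s_2/s_1$ is bounded on the negative axis.

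For a fixed reset, none of $\phi,\chi,\psi$ is ever the zero solution. So if two of $s,U,\Delta$ vanish at a point, then so does the third. Their zeros are the eigenvalues of positive problems on $(0,d)$, $(d,\infty)$ and $(0,\infty)$, and are therefore positive and simple.

For the first neuron the three sets of zeros are disjoint. Hence every zero of $s_1$ is a zero of $Q$, and so of $s_2$. Both $s_i$ have order at most $1/2$. Thus $s_2/s_1$ is a constant times $\prod(1-\lambda/z)$, taken over the remaining zeros $z>0$ of $s_2$. Boundedness on the negative axis shows that there are none. Every zero of $s_2$ is then a zero of $Q$, whereas a common zero of $s_2,U_2,\Delta_2$ would be a pole. So the second neuron is non-resonant too.

For either neuron, the poles of $Q$ are thus the zeros of $\Delta$ and the zeros of $U$. By \eqref{res},
\begin{equation}\label{resQ}
\operatorname*{Res}_{\lambda_j}Q=-\|\psi(\cdot,\lambda_j)\|^{-2}<0 .
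\end{equation}
At a zero of $U$, write $\psi=c_*\chi$. Then $\Delta=-c_*s$ and $\dot U=-c_*\int_d^\infty\chi^2$, so the residue is $1/\int_d^\infty\psi^2>0$. The eigenvalues are therefore exactly the poles of $Q$ with negative residue. It follows that the two neurons have the same $\lambda_j$ and the same $\|\psi(\cdot,\lambda_j)\|$.

By \eqref{RPi}, $R$ is then the constant in \eqref{Rlim}. By \eqref{res},
\[
\|\phi(\cdot,\lambda_j)\|=|\dot\Delta(\lambda_j)|\big/\|\psi(\cdot,\lambda_j)\| .
\]
So the spectral measure $\sum_j\|\varphi_j\|^{-2}\delta_{\lambda_j}$ is the same for both neurons. Here $\varphi_j$ is the eigenfunction with $\varphi_j(0)=1$ if $\varepsilon=0$, and with $\varphi_j'(0)=1$ if $\varepsilon=1$. By Marchenko's uniqueness theorem, this measure determines the potential and the boundary condition of a half-line Schr\"odinger operator \cite{Mar,GS96}. Thus $q_1=q_2$.

The $L^2$ solution at $\lambda=0$ is $e^{-W}$, so $w_1=w_2$. The equality of the boundary conditions now gives $\gamma_1=\gamma_2$. Finally $F_1=F_2$, whence $r_1=r_2$.
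\end{proof}

\begin{theorem}\label{random}
Assume \eqref{L}. Let two neurons of $\cN_\omega$, with arbitrary reset laws, have the same interspike interval law. Suppose that the first is non-resonant and that both dead times have all exponential moments. Then $w_1=w_2$ and $\gamma_1=\gamma_2$, so the law of $T_r$ is the same for both. If the dead times are constants, then also $\tau_1=\tau_2$ and $\mu_1=\mu_2$.
\end{theorem}

\begin{proof}
There are no exceptional points. So every eigenvalue of the first neuron is a pole of $F_2$, that is, an eigenvalue of the second at which $s_2\ne0$. Since $\xi$ is bounded, the second neuron has only finitely many other eigenvalues, and $1/R$ is a polynomial by \eqref{RPi}. By \eqref{Rlim} it is constant.

Hence the spectra coincide and both neurons are non-resonant. Formula \eqref{resQ} then holds for both, and Theorem \ref{key} shows that the norms $\|\psi(\cdot,\lambda_j)\|$ agree. As in the preceding proof, $w_1=w_2$ and $\gamma_1=\gamma_2$.

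Now $R=1$. For constant dead times, \eqref{ratio} becomes $s_1=e^{\lambda(\tau_2-\tau_1)}s_2$. Both $s_i$ have order at most $1/2$, so $\tau_1=\tau_2$ and $s_1=s_2$. Thus $e^Wd(\mu_1-\mu_2)$ annihilates every $e_j$. The eigenfunction expansion of a function in $C_c^2(0,\infty)$ converges locally uniformly, and therefore $\mu_1=\mu_2$.
\end{proof}

\section{Limits of Identification}

We now construct distinct neurons with a common interspike interval law. In this section the reset is fixed and \eqref{L} is not assumed.

\begin{remark}\label{deform}
Consider a neuron of $\cN_\omega$ with reset $d$. Let $g_j$ be real numbers, not all zero, that are $\omega$-small as a function of $\sqrt{\lambda_j}$. Suppose that $\sum_jg_je_j(d)e_j(z)=0$ for $z>d$. Then for small real $t$ there are neurons of $\cN_\omega$, with pairwise different drifts $w_t$ and with $w_0=w$, which have the same $a$, $b$, $\varepsilon$, $d$ and law of $\widehat T$ as the given one.
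\end{remark}

\begin{proof}
Put $\Omega(y,z)=t\sum_jg_je_j(y)e_j(z)$. Let $\mathcal D$ be the domain of $H$, with the graph norm. The functions $e_j,e_j',e_j''$ are $O((1+\lambda_j+y)^C)$. By \eqref{decay}, the same holds with an extra factor $e^{-y/2}$ when $y\ge C\sqrt{1+\lambda_j}$. Splitting the sum at $\sqrt{\lambda_j}=cy$, we see that $y\mapsto\Omega(y,\cdot)$ is $C^2$ with values in $\mathcal D$. Its norm, and those of its first two derivatives, are at most $|t|$ times an $\omega$-small function.

For small $t$, the operators
\[
A_yf=f+\int_y^\infty\Omega(x,\cdot)f(x)\,dx
\]
have uniformly bounded inverses on $L^2$ and on $\mathcal D$. On $\mathcal D$ they depend on $y$ in a $C^2$ way, because the functionals $f(y)$ and $f'(y)$ vary continuously and have polynomially growing norms. Define $G(y,\cdot)$ by Marchenko's equation
\[
A_yG(y,\cdot)=-\Omega(y,\cdot).
\]
Then $G$ obeys the same bounds as $\Omega$. Put $\kappa(y)=G(y,y)$. Differentiate the equation in $y$; then apply $H$ to it and integrate by parts. With $G$ and $\Omega$ evaluated at $(y,\cdot)$ unless otherwise shown, we obtain
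\begin{align}
A_yG_y&=-\Omega_y+\kappa\Omega,\label{Gy}\\
A_yG_{yy}&=-\Omega_{yy}+\kappa\Omega_y+\{\kappa'+G_y(y,y)\}\Omega,\nonumber\\
A_yHG&=\Omega_{yy}-\kappa\Omega_y+\{G_z(y,y)-q(y)\}\Omega .\nonumber
\end{align}
Adding the last two lines gives $G_{yy}+HG=\tilde q(y)G$, where $\tilde q=q-2\kappa'$. Two more integrations by parts show that
\[
\tilde\psi(y,\lambda)=\psi(y,\lambda)+\int_y^\infty G(y,z)\psi(z,\lambda)\,dz
\]
solves \eqref{ode} with potential $\tilde q$. Moreover $\tilde\psi/\psi\to1$ as $y\to\infty$, by \eqref{decay}.

Set
\begin{equation}\label{rho}
\rho(y)=\frac{\tilde\psi(y,0)}{\psi(y,0)}=1+\int_y^\infty G(y,z)e^{W(y)-W(z)}dz,\qquad
w_t=w-\frac{\rho'}{\rho}.
\end{equation}
The functions $\rho-1$, $\rho'$ and $\rho''$ are at most $|t|$ times an $\omega$-small function. So for small $t$ we have $\rho\ge1/2$, the drift $w_t$ satisfies {\it(i)} with the same $a$ and $b$, and $\tilde q=w_t^2-w_t'$.

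By hypothesis $\Omega(d,z)=0$ for $z>d$. Hence $G(d,\cdot)=-\Omega(d,\cdot)$, and $\tilde\psi(d,\lambda)=\psi(d,\lambda)$.

At $y=0$ we have $A_0e_j=(1+tg_j)e_j$, and we distinguish two cases.

If $\gamma=0$, then $G(0,\cdot)=0$ and $\tilde\psi(0,\lambda)=\psi(0,\lambda)$. We take $\gamma_t=0$. By \eqref{Gy}, $\tilde\psi'(0,\lambda_j)=\psi'(0,\lambda_j)/(1+tg_j)$.

If $\gamma>0$, put $h=1/\gamma-w(0)$ and $\tilde h=h-\kappa(0)$. Since $\Omega_y(0,\cdot)=h\,\Omega(0,\cdot)$, equation \eqref{Gy} gives $G_y(0,\cdot)=\tilde h\,G(0,\cdot)$. Hence, for all $\lambda$,
\[
\tilde\psi'(0)-\tilde h\,\tilde\psi(0)=\psi'(0)-h\,\psi(0).
\]
At $\lambda=0$ this says that $\tilde h=1/\gamma_t-w_t(0)$, with $\gamma_t=\gamma\rho(0)>0$. Also $\tilde\psi(0,\lambda_j)=\psi(0,\lambda_j)/(1+tg_j)$.

In both cases the functions $U$ and $\Delta$ of the neuron $(w_t,\gamma_t,d)$ are constant multiples of the original ones. Since $F(0)=1$, the function $F$ is unchanged. Finally, $\tilde\psi$ is the normalized solution of Remark \ref{weyl} for $w_t$. Its Cauchy data at $0$ differ for different $t$, so the drifts differ.
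\end{proof}

\begin{theorem}\label{fail}
Consider a neuron of $\cN_\omega$ with fixed reset $d$, and assume one of the following:

{\rm(a)} the neuron is resonant;

{\rm(b)} the integral \eqref{L} converges, and $d$ lies outside a Lebesgue null set that depends only on $w$ and $\gamma$.

\noindent Then a continuum of neurons of $\cN_\omega$, with pairwise different drifts, have the same reset, dead time law and interspike interval law as the given one. If $\gamma>0$, the laws of their refractoriness periods are pairwise different.
\end{theorem}

\begin{proof}
{\it Case (a).} Choose $j$ with $e_j(d)=0$. Apply Remark \ref{deform} with $g_j=1$ and all other coefficients zero.

{\it Case (b).} Fix $L>0$. By Remark \ref{energy}(a),(c), for large $j$ we have $|e_j'|\ge1$ at all points of $[0,L]$ where $|e_j|\le\lambda_j^{-2}$. Since $e_j$ has $O(\sqrt{\lambda_j})$ zeros in $[0,L]$, these points form a set of measure $O(\lambda_j^{-3/2})$. By the Borel--Cantelli lemma, almost every $d$ is non-resonant and satisfies $|e_j(d)|\ge\lambda_j^{-2}$ for all large $j$. Take such a $d$.

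Put $k_l=\inf\{y:\omega(y)\ge l\}$ for $l\ge1$. Then $\sum_l1/k_l\le\int_1^\infty\omega(y)y^{-2}dy<\infty$. Following \cite{I}, set
\[
f(k)=\prod_{l\ge l_0}\frac{\sin(3k/k_l)}{3k/k_l},
\]
with $l_0$ so large that $\sum_{l\ge l_0}3/k_l<d/3$ and $f(\sqrt{\lambda_1})>0$. Each factor with $k_l\le k$ has modulus at most $1/3$, so $|f(k)|\le Ce^{-\omega(k)}$ for $k\ge0$. Also $f$ is the characteristic function of a symmetric law supported in $(-d/3,d/3)$.

Let $v\ge0$ be continuous, nonzero and supported in $[d/3,2d/3]$. The wave propagator $\cos(t\sqrt H)$ has unit speed, so $f(\sqrt H)v$ is supported in $[0,d]$. The numbers
\[
g_j=\frac{f(\sqrt{\lambda_j})}{e_j(d)}\int ve_j
\]
are $\omega$-small in $\sqrt{\lambda_j}$, and $g_1\ne0$ because $e_1$ has constant sign. Since $\sum_jg_je_j(d)e_j=f(\sqrt H)v$, Remark \ref{deform} applies.

For the last assertion, let $\gamma>0$. By \eqref{F}, the law of $T_r$ determines $\gamma$, through the behavior as $\lambda\to-\infty$. It then determines the poles and residues of $m(0,\cdot)$, that is, the Dirichlet spectral measure. By Marchenko's theorem it determines $q$, and hence $w$. Different drifts therefore give different laws of $T_r$.
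\end{proof}

Under \eqref{L}, Theorems \ref{fixed} and \ref{fail} together give a complete answer for fixed resets: among the neurons of $\cN_\omega$ with fixed reset, a neuron is determined by its interspike interval law if and only if it is non-resonant. The condition on the dead time is sharp as well.

\begin{remark}\label{density}
Theorem \ref{fixed} is false if $o(\Lambda)$ is replaced by $O(\Lambda)$ in {\it(iii)}.
\end{remark}

\begin{proof}
Take a non-resonant neuron with reset $d'$ and no dead time, and let $0<d<d'$. By the strong Markov property, its interspike interval law is unchanged if the reset is moved to $d$ and the passage time from $d'$ to $d$ is used as dead time. The transform of this dead time is $e^{W(d')-W(d)}\psi(d',\lambda)/\psi(d,\lambda)$. It is meromorphic, with $O(\Lambda)$ zeros and poles in $(0,\Lambda]$ by Remark \ref{eig}.
\end{proof}

\section{Analysis of three neuronal models}

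In this section resets are fixed, and $\cN$ denotes the class $\cN_\omega$ with $\omega(y)=y$. All three models live on $(-\infty,S]$ and have constant infinitesimal variance $\sigma^2$.

\subsection{OU model}

Here $A_1(x)=-(x-\varrho)/\vartheta$ with $\vartheta>0$, so that
\[
a=\frac1{2\vartheta},\qquad b=\frac{\varrho-S}{\sqrt2\,\sigma\vartheta},\qquad n=0 .
\]
For all but countably many resets, no other neuron of $\cN$ has the same interspike interval law. On the other hand, for almost every reset and every $\theta\in(0,1)$, that law is shared by a continuum of neurons with $0\not\equiv n=O(\exp\{-cy^\theta\})$. This answers the question of \cite{M} on the OU process, by means of time-homogeneous diffusions.

At a resonance the imitation can be written down. Let $\vartheta=1$, $\varrho=S$ and $\gamma=0$, so that $w(y)=y/2$. The eigenfunctions are the odd Hermite functions, and the resonant resets are their positive zeros. For $d=\sqrt3$ take the eigenfunction $(y^3-3y)e^{-y^2/4}$. Then \eqref{rho} becomes
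\[
w_t=\frac y2-\frac{\rho'}\rho,\qquad
\rho(y)=1-\frac{t\,(y^3-3y)(y^2-1)\,e^{-y^2/2}}{1+t\int_y^\infty(z^3-3z)^2e^{-z^2/2}\,dz}.
\]
For small $t$, all these drifts have exactly the OU first passage law from $\sqrt3$. By contrast, $d=1/2$ is not a zero of any of the monic Hermite polynomials, since these have integer coefficients. For this reset the law characterizes the OU neuron in $\cN$.

\subsection{Exponential model}

The exponential integrate-and-fire neuron \cite{FT} has
\[
A_1(x)=-\frac{x-\varrho}\vartheta+\frac\ell\vartheta\exp\Bigl\{\frac{x-x_T}\ell\Bigr\}\qquad(\vartheta,\ell>0).
\]
Its nonlinear term $n$ is a decaying exponential, so the drift satisfies {\it(i)} with $\omega(y)=y$. For a non-resonant reset, the interspike interval law determines $\vartheta$, $(\varrho-S)/\sigma$, $\ell/\sigma$, $(x_T-S)/\sigma$, $\gamma$, $d$ and the law of $\tau$. In particular, no OU neuron reproduces it, whatever its elasticity and whatever dead time satisfying {\it(iii)} is added.

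\subsection{Conductance-based model}

A membrane with instantaneously gated currents has
\[
A_1(x)=-\frac{x-\varrho}\vartheta-\sum_{i=1}^I\bar g_i\,(x-x_i)\,\Gamma_i(x)\qquad(\vartheta>0,\ \bar g_i\ge0),
\]
where each $\Gamma_i$ is a finite product of Boltzmann functions $\{1+e^{-(x-v)/\ell}\}^{-1}$, with slopes $\ell$ of either sign. As $x\to-\infty$, each $\Gamma_i$ tends exponentially fast to $0$ or to $1$, and its derivative tends exponentially fast to $0$. Currents with limit $1$ are absorbed into the leak, so {\it(i)} holds with $\omega(y)=y$. For a non-resonant reset, one interspike interval law thus determines the total current--voltage relation, up to the voltage scale, together with the laws of $T_r$ and $\tau$. The number of currents need not be known.

\medskip
In all three models, uniqueness leads to consistent estimation. For $L>1$, let $\mathcal K_L$ be the set of neurons with $L^{-1}\le a,d\le L$, with $|b|,\gamma\le L$, with $|n|+|n'|\le Le^{-y/L}$ and $n'$ Lipschitz of constant $L$, and with $\tau\le L$.

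\begin{remark}
Let independent intervals be drawn from a non-resonant neuron of $\mathcal K_L$. From the first $N$ of them, select a neuron of $\mathcal K_L$ whose interspike interval law is nearest to the empirical law in the L\'evy metric. As $N\to\infty$, almost surely, the estimates of $a,b,d,\gamma$ converge to the true values, that of $n$ converges uniformly, and those of the laws of $T_r$ and $\tau$ converge weakly.
\end{remark}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\mathcal K_L$ is compact for convergence of the parameters, uniform convergence of $n$ and $n'$, and weak convergence of the law of $\tau$. Fix $\lambda<0$. Along a convergent sequence of neurons, the functions $E_y(e^{\lambda\widehat T})$ are bounded in $C^2_{\rm loc}[0,\infty)$. Each limit point is the unique bounded solution of the limiting boundary value problem. Hence the laws of $\widehat T$, of $T_r$ and of the interspike interval depend continuously on the neuron, and a nearest neuron exists. By the Glivenko--Cantelli theorem, almost surely every limit point of the estimates has the true interspike interval law. By Theorem \ref{fixed}, it is the true neuron.
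\end{proof}

No rate of convergence is claimed, and the problem should be expected to be severely ill-posed, as it is on a bounded interval \cite{BC}. The proofs use the even spacing of the spectrum that a linear leak produces on a half-line. They do not cover the Wiener and Feller models, or the reflecting lower barrier, used in the examples of \cite{BEGV}.

\end{document}
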